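# An Analytical Theory of Divergence in Diffusion Models with Local Denoisers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a diffusion model with a local denoiser, trained to optimality on unlimited data, recovers the patch statistics of large systems as its receptive field $r$ grows. The answer is no, even for well-conditioned Gaussian data whose excess loss per site tends to zero. For nearest-neighbour Gaussian graphical models on Ramanujan graphs, the sampler converges below Dobrushin's uniqueness threshold. Above it, the variance of one mode grows doubly exponentially along even radii, although the loss still decays exponentially. On lattices, we construct fields with spectrum in $[1-\varepsilon,1+\varepsilon]$ whose generated pixel variance is $\exp(r^{\Theta(\varepsilon)})$ for all large $r$. In one dimension we find the critical modulus of continuity of the spectrum, $\log\log(1/t)/\log(1/t)$. Both deterministic and stochastic samplers are affected. In each example, another denoiser with the same receptive field and a larger loss samples correctly.

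## 1 Introduction

Convolutional and message-passing diffusion models denoise each site from a window of radius $r$ around it. This locality helps to explain their generalization [2–5], and it lets a model trained on small systems run on large ones. Two questions about such models have remained open.

(i) If the loss per site approaches its minimum as $r$ grows, do the generated patch statistics converge, however large the system is? We call this property *consistency*.

(ii) If not, which features of the data and of the denoiser decide the matter?

Versions of these questions are raised in [6–9]. Existing guarantees let $r$ grow with the system, or assume Markov data on a graph of polynomial growth, or assume that the score is accurate on the model's own trajectories.

Our tool comes from Wang and Pehlevan's study of training dynamics [1]. They reduce a linear denoiser to ridge regression and then integrate the sampler one mode at a time. We use this to study the population optimum of *nonlinear* local networks, which is linear when the data are Gaussian. The loss measures the mean square error across modes, whereas the sampler exponentiates the error of each mode. The optimal filter can concentrate its error on a few modes, and these then dominate the samples.

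**Main contributions.**

1. **Closed-form generated law.** On a lattice, the generated log-spectrum is read off from the matrix logarithm of the patch covariance (Prop. 4.2).
2. **A threshold on expanders.** For a family of Gaussian graphical models, consistency is lost at the Dobrushin threshold (Thm. 5.1).
3. **A threshold on lattices.** Consistency fails arbitrarily close to white noise. In one dimension we prove matching bounds on the rate of divergence and on the regularity that prevents it (Thms. 6.1, 6.2).
4. **A repair.** Averaging overlapping patch denoisers is consistent for every spectrum bounded away from zero and infinity (Thm. 6.3).

## 2 Related Work and Motivation: Locality in Distribution Learning

**Local score models.** Bayes-optimal local denoisers predict the outputs of trained networks [2,3,5], and their shape reflects pixel correlations [4]. Wang and Pehlevan [1] show that gradient flow drives a local linear filter to the patch ridge solution. They evaluate the resulting distribution numerically and do not study consistency.

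**Guarantees at large size.** Gottwald et al. [6] consider smooth, strongly log-concave Markov fields on graphs of polynomial growth. They prove exponential decay of the localization error and give dimension-independent bounds for marginals. Hu et al. [7] obtain total variation guarantees once $r$ exceeds a Markov length times the logarithm of the system size. Xi [8] bounds patch errors uniformly in size, under a quasi-locality assumption, by the score error along the *learned* trajectories. Training controls the error under the *data* law.

A recent paper [9] asks how a bounded window limits sampling at large size, and studies this for masked diffusion. Local denoisers for constraint satisfaction problems appear in [10]. In our examples the window contains enough information, and the failure comes from minimizing the loss.

**Accurate scores with inaccurate samples.** Girsanov's theorem controls the reverse SDE by the total score error [11], which grows with the number of sites. Li et al. [12] and Zhou (2026; see [13, App. H.3]) construct small perturbations of the score that break ODE samplers or discretized samplers. We choose only the data. Our score is the loss minimizer, and our sampler has no discretization error.

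**Classical analysis.** The condition $\beta k<1$ below is walk-summability, familiar from Gaussian belief propagation [14]. Our lattice construction starts from the building blocks of divergent Fourier series due to du Bois-Reymond, Lebesgue and Fejér [15]. Its closest relative is Denisov's proof that orthogonal polynomials can grow like a power for weights close to a constant [16]. The upper bound adapts Bernstein's method for orthogonal polynomials [17] and its $L^p$ form [18].

## 3 Background

### 3.1 Diffusion Models with a Local Denoiser

Let $X=(X_i)$ be indexed by the vertices of a graph, and let $B(i)$ be the ball of radius $r\ge1$ around $i$. On $\mathbb Z^d$ we use cubes of side $2r+1$. At noise variance $s>0$ we observe $Y=X+\sqrt s\,Z$, with $Z$ white Gaussian noise.

A *radius-$r$ denoiser* outputs at site $i$ an arbitrary measurable function $D_i(Y_{B(i)};s)$. Its score is $(D(y;s)-y)/s$. The *optimal* one minimizes $\mathbb E|D_i-X_i|^2$ for all $i$ and $s$. Its excess loss per site is

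$$\mathcal E_r=\int_0^\infty s^{-2}\,\mathbb E\big|D_i-\mathbb E[X_i\mid Y]\big|^2\,ds .$$

All our examples are homogeneous, so this does not depend on $i$.

Fix a starting noise variance $S\ge1$ and a parameter $\zeta\ge0$. The sampler starts from $\mathcal N(0,SI)$ and follows

$$dx=\frac{1+\zeta}{2}\,\frac{D(x;s)-x}{s}\,dt+\sqrt\zeta\,dW_t,\qquad s=S-t,\quad 0\le t\le S. \tag{1}$$

The choice $\zeta=0$ is the probability-flow ODE, and $\zeta=1$ is the reverse SDE.

We compare (1) with the same sampler run on the exact score, which isolates the effect of locality. *Consistency* means that their marginals on any fixed number of sites approach each other as $r\to\infty$. This is required uniformly over a family of finite graphs, or in the infinite-size limit on a lattice.

We write $V_r$ for the variance of one site generated by the optimal denoiser. The generated laws below are centered Gaussians. If $V_r\to\infty$, the total variation error of a single site therefore tends to one.

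### 3.2 Gaussian Data and the Optimal Local Denoiser

Let $X\sim\mathcal N(0,\Sigma)$, and let $\Sigma_B$ be the covariance of $X_B$, where $B=B(i)$. The optimal denoiser is the conditional mean $[\Sigma_B(\Sigma_B+s)^{-1}Y_B]_i$. This is the patch ridge solution of [1]. Its score is $-M_sy$, where

$$(M_s)_{ij}=\big[(\Sigma_{B(i)}+s)^{-1}\big]_{ij}\ \text{ for } j\in B(i),\qquad (M_s)_{ij}=0\ \text{ otherwise}. \tag{2}$$

## 4 Sampling with the Optimal Local Denoiser

**Lemma 4.1 (Variance of one mode).** *Suppose a score is $-M_sy$, and a unit vector $u$ satisfies $u^\top M_s=a_su^\top$ for all $s$. Put*

$$H(s)=\int_0^s\Big(\frac1{1+t}-a_t\Big)dt .$$

*The generated variance along $u$ is*

$$v=\frac{S\,e^{(1+\zeta)H(S)}}{(1+S)^{1+\zeta}}+\zeta\int_0^S\frac{e^{(1+\zeta)H(s)}}{(1+s)^{1+\zeta}}\,ds. \tag{3}$$

*Moreover:*

*(a) If $1\le s_0\le S$ and $H\ge H_*$ on $[s_0,S]$, then $v\ge\frac12(1+s_0)^{-\zeta}e^{(1+\zeta)H_*}$.*

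*(b) If coefficients $a'_s$ give variance $v'$, then $|\log(v/v')|\le(1+\zeta)\int_0^S|a_s-a'_s|\,ds$.*

(Derivation in App. A.) The exact coefficient $a_s=1/(\lambda+s)$ gives $v=\lambda-\lambda^{2+\zeta}/(\lambda+S)^{1+\zeta}$, which tends to the target variance $\lambda$ as $S\to\infty$.

Now let $X$ be stationary on $\mathbb Z^d$, with an even spectral density $f$ bounded away from zero and infinity. Let $T$ be the covariance of the patch $B(0)$. Integrals and norms over frequencies use normalized Lebesgue measure.

**Proposition 4.2 (Generated spectrum).** *Run the optimal filter on a periodic lattice whose side tends to infinity. The limit is a stationary Gaussian field. Its spectral density $v_r(\omega)$ is given by (3) with*

$$a_s(\omega)=\sum_{n\in B(0)}\big[(T+s)^{-1}\big]_{0n}\,e^{in\cdot\omega}, \tag{4}$$

*and $V_r=\int v_r$. For $\zeta=0$ and $S\to\infty$,*

$$\log v_r(\omega)\longrightarrow\sum_{n\in B(0)}[\log T]_{0n}\,e^{in\cdot\omega}.$$

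(Derivation in App. A.) We write $v_\infty$ for the spectrum obtained from the exact coefficient $1/(f+s)$.

*Interpretation.* To first order around white noise, the generated log-spectrum is a partial Fourier sum of $\log f$. Partial sums converge in mean square, which is what the loss measures. Their peaks can grow, and the sampler exponentiates those peaks.

## 5 Graphical Models on Expanders

**Problem set-up.** Let $\Gamma$ be a $k$-regular Cayley graph on $N$ vertices, with $k\ge3$. Assume its adjacency matrix $A$ has smallest eigenvalue at least $-2\sqrt{k-1}$. The data are

$$X\sim\mathcal N\big(0,(I+\beta A)^{-1}\big),\qquad 0<\beta<\frac1{2\sqrt{k-1}} .$$

This is a nearest-neighbour Markov field whose condition number is bounded independently of $N$. Dobrushin's uniqueness condition reads $\beta k<1$.

**Theorem 5.1 (Dobrushin threshold).** *The following hold with constants $c,C>0$, $\rho<1$ and $\gamma>1$ that do not depend on $\Gamma$ or $r$.*

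*(i) For every such $\beta$, we have $\mathcal E_r\le C\rho^{2r}$. Some radius-$r$ denoiser generates a covariance within $C\rho^r$, in operator norm, of the one generated by the exact score.*

*(ii) If $\beta k<1$, the optimal denoiser achieves operator-norm error at most $C(\beta k)^r$.*

*(iii) If $\beta k>1$ and $S\ge s_0:=\max\{1,3/(\beta k-1)\}$, then for every even $r$ with $2\le r\le c\operatorname{girth}(\Gamma)$,*

$$V_r\ \ge\ \frac cN\exp(c\gamma^r).$$

*The constants in (iii) do not depend on $S$.*

(Derivation in App. B.) Part (i) is a standard polynomial approximation argument [19,20], included for comparison.

For each prime $p\equiv1\pmod 4$, Lubotzky, Phillips and Sarnak [21] construct infinitely many $(p+1)$-regular Cayley graphs with girth at least $\frac23\log_pN$ and all eigenvalues other than $p+1$ in $[-2\sqrt p,2\sqrt p]$. Take these graphs and $\beta k>1$. Then $V_r\to\infty$ for even radii throughout the range $C\log\log N\le r\le c\log N$. At the upper end of this range, for some $c'>0$ and all large $N$,

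$$\mathcal E_r\le N^{-c'}\qquad\text{and}\qquad V_r\ge\exp(N^{c'}).$$

One instance is $k=6$ and $\beta=0.18$, where the condition number is below $11$.

*Interpretation.* The data meet the hypotheses of the localization theorem in [6], apart from polynomial growth of the graph. Filter weights at distance $j$ behave like $(-\theta)^j$, and there are about $(k-1)^j$ of them. The loss adds their squares, while the constant mode adds the weights themselves. Divergence occurs when $(k-1)\theta^2<1<(k-1)\theta$.

## 6 Stationary Fields on Lattices

The divergence above sits in one mode, which is diluted if $N\to\infty$ at fixed $r$. The next result holds in the infinite system, on a graph of polynomial growth, and for every large radius. Write $\operatorname{osc}_f(t)=\sup_{|\omega-\omega'|\le t}|f(\omega)-f(\omega')|$.

### 6.1 Divergence Near White Noise

**Theorem 6.1 (Divergence).** *Let $d\ge1$ and $0<\varepsilon\le1/12$. There are even spectral densities $f_1,f_2$ with values in $[1-\varepsilon,1+\varepsilon]$, both with $\mathcal E_r=O(r^{-3/5})$, such that the following hold for every $\zeta\ge0$, all sufficiently large $r$, and every $S\ge1$.*

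*(i) For $f_1$, we have $V_r\ge\exp(r^{\varepsilon/400})$.*

*(ii) For $f_2$, we have $V_r\ge\exp(c\log^2r)$, although $f_2$ is continuous with*

$$\operatorname{osc}_{f_2}(t)=O\Big(\frac{\log\log(1/t)}{\log(1/t)}\Big).$$

(Derivation in App. C.)

*Interpretation.* The data have weak correlations between opposite edges of the window. Inverting the patch covariance uses these correlations repeatedly, and their effect compounds to a power of $r$. Autoregression has no such failure in one dimension: by the Yule–Walker equations, the optimal order-$r$ predictor reproduces all covariances up to lag $r$.

### 6.2 Matching Upper Bounds

**Theorem 6.2 (Critical regularity).** *Let $d=1$ and $0<f_-\le f\le f_+<\infty$.*

*(i) We have $\log V_r\le C\,r^{C'\operatorname{osc}_f(1/r)}$, where $C'$ depends only on $f_\pm$, and $C$ only on $f_\pm,S,\zeta$.*

*(ii) If $\operatorname{osc}_f(t)=o\big(\log\log(1/t)/\log(1/t)\big)$, then $\|v_r-v_\infty\|_1\to0$. In particular, the model is consistent.*

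(Derivation in App. D.1.)

*Interpretation.* Among spectra within $\varepsilon$ of white noise, the worst generated variance is $\exp(r^{\Theta(\varepsilon)})$. The little-$o$ in (ii) cannot be replaced by big-$O$, by Theorem 6.1(ii).

### 6.3 Averaging over Patches

Consider the $(r+1)^d$ cubes of side $r+1$ that contain a site. Denoise each cube optimally from its own pixels, and average the resulting estimates at that site. This is again a radius-$r$ denoiser. Such averaging is used in [3,22].

**Theorem 6.3 (Consistency of patch averaging).** *For every $d\ge1$ and every even measurable $f$ with $0<f_-\le f\le f_+<\infty$, the spectrum generated by the averaged denoiser converges to $v_\infty$ in $L^2$.*

(Derivation in App. D.2.)

*Interpretation.* Averaging plays the role of Fejér summation. It keeps each score coefficient between $1/(f_++s)$ and $1/(f_-+s)$, so no peak can form.

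**Table 1: Summary of results.**

| Data | Excess loss of the optimum | Optimal denoiser | A consistent radius-$r$ denoiser |
|---|---|---|---|
| Expander, $\beta k<1$ | $e^{-\Omega(r)}$ | consistent | the optimum |
| Expander, $\beta k>1$ | $e^{-\Omega(r)}$ | $V_r\ge c\,e^{c\gamma^r}/N$ for even $r\le c\log N$ | polynomial filter |
| Line, spectrum as in Thm. 6.2(ii) | $o(1)$ | consistent | the optimum |
| Lattice, spectrum $f_1$ | $O(r^{-3/5})$ | $V_r=\exp(r^{\Theta(\varepsilon)})$ | patch average |

## 7 Discussion

Unlimited data, exact optimization and a growing receptive field do not ensure that a local diffusion model gets even one pixel right.

**Relation to likelihood bounds.** For $\zeta=1$, Girsanov's theorem still bounds the KL divergence per site from data to model by $\mathcal E_r/2$ plus an initialization term. That divergence charges only logarithmically for excess variance in a mode, so it is compatible with our lower bounds.

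**Scope of the assumptions.** The results concern the exact population optimum and continuous-time sampling. They are asymptotic, and the lattice examples need very large radii. Early stopping, clipping or a fixed number of solver steps may limit the growth, and we make no claim about particular trained networks.

**Remaining questions.** Gaussian counterexamples settle question (i) in general, but our positive results are limited to Gaussian data. We have not treated the boundary case $\beta k=1$ or found the critical regularity for $d\ge2$.

# Appendix

## A Detailed Derivation: General Analysis

**Proof of Lemma 4.1.** By (1), the variance of $u^\top x$ starts at $S$ and solves $\dot v=-(1+\zeta)a_{S-t}v+\zeta$. Its final value is

$$S\,e^{-(1+\zeta)\int_0^Sa}+\zeta\int_0^Se^{-(1+\zeta)\int_0^sa}\,ds,$$

which is (3). All weights in (3) are nonnegative, which gives (b). The weight on $[s_0,S]$, including the first term, equals

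$$(1+s_0)^{-\zeta}-(1+S)^{-1-\zeta}\ \ge\ \tfrac12(1+s_0)^{-\zeta}.$$

This gives (a). ∎

**Proof of Proposition 4.2.** The matrix $T$ commutes with the reflection $n\mapsto-n$, so the filter is even. On a periodic lattice of side greater than $2r$, each $M_s$ is therefore symmetric and diagonal in the real Fourier basis, with eigenvalues (4). Apply Lemma 4.1 to each mode. The generated covariances are Riemann sums for the Fourier coefficients of the continuous function $v_r$, so they converge.

The last claim follows from $\int_0^S(T+s)^{-1}ds=\log(T+S)-\log T$ and $\log(T+S)-\log(1+S)I\to0$. ∎

**Lemma A.1 (Stability).** *If a linear score satisfies $\int_0^S\|M_s-(\Sigma+s)^{-1}\|\,ds\le\delta$, then its generated covariance is within $(1+\zeta)S(e^{(1+\zeta)\delta}-1)$ of the exact-score covariance in operator norm.*

*Proof.* The propagators $\Phi$ of the exact drift are contractions. By the Duhamel series, the perturbed propagators $\hat\Phi$ satisfy $\|\hat\Phi-\Phi\|\le e^{(1+\zeta)\delta/2}-1$. Hence $\|\hat\Phi\hat\Phi^\top-\Phi\Phi^\top\|\le e^{(1+\zeta)\delta}-1$. The covariance is an integral of these products with total weight $S+\zeta S$. ∎

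## B Detailed Derivations for Graphical Models

Put $Q=I+\beta A=\Sigma^{-1}$ and $J=[-2\sqrt{k-1},k]$. Fix a vertex $o$ and let $B=B(o)$.

By group invariance, the entry $(M_s)_{uv}$ in (2) depends only on $u^{-1}v$. For any matrix of this form, all row sums and column sums agree, and the same is true of absolute sums.

We use the following identity, valid for positive definite $K$:

$$(K+s)^{-1}=z-z^2(K^{-1}+z)^{-1},\qquad z=1/s. \tag{5}$$

### B.1 Polynomial filters: part (i)

Let $\phi_t(x)=\beta x/(1+t\beta x)$. Direct calculation gives

$$(\Sigma+s)^{-1}=\frac{I}{1+s}+\frac{\phi_t(A)}{(1+s)^2},\qquad t=\frac s{1+s}.$$

The functions $\phi_t$, for $0\le t\le1$, are analytic and uniformly bounded on a fixed ellipse around $J$. Bernstein's approximation theorem [23] therefore gives polynomials of degree $n$ that approximate them on $J$ with error $C\rho^n$, uniformly in $t$.

Taking $n=r$ gives a radius-$r$ score with operator-norm error $C\rho^r(1+s)^{-2}$. Lemma A.1 gives the sampling claim. The mean square score error at one site is at most $C\rho^{2r}(1+s)^{-3}$. The optimal denoiser does at least as well, so $\mathcal E_r\le C\rho^{2r}$. ∎

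### B.2 Below the threshold: part (ii)

Let $1_B$ denote the coordinate projection, and set $R=(Q+z)^{-1}$ and $R_B=(Q+z1_B)^{-1}$. By the Schur complement formula, $(\Sigma_B^{-1}+z)^{-1}$ is the $B\times B$ block of $R_B$. By (5) and the resolvent identity, row $o$ of $(\Sigma+s)^{-1}-M_s$ is

$$z^2e_o^\top(R_B1_B-R)=z^2\,e_o^\top R\,1_{B^c}\,(zR_B1_B-I).$$

Only walks of length greater than $r$ reach $B^c$, so the Neumann series gives

$$\|e_o^\top R1_{B^c}\|_1\le\frac{(\beta k/(1+z))^{r+1}}{1+z-\beta k}.$$

By diagonal dominance, the absolute row sums of $R_B$ are at most $1/(1-\beta k)$. Those of $zR_B1_B-I$ are thus at most $(1+z-\beta k)/(1-\beta k)$.

The absolute row and column sums of the error matrix agree, so they bound its operator norm. Since $|ds|=dz/z^2$,

$$\int_0^\infty\|M_s-(\Sigma+s)^{-1}\|\,ds\le\int_0^\infty\frac{(\beta k/(1+z))^{r+1}}{1-\beta k}\,dz=\frac{(\beta k)^{r+1}}{r(1-\beta k)} .$$

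Apply Lemma A.1. ∎

### B.3 Above the threshold: part (iii)

The constant unit vector satisfies the hypothesis of Lemma 4.1, with $a_s=\mathbf 1^\top(\Sigma_B+s)^{-1}e_o$. If $v$ is its generated variance, then $V_r=\mathbb E\|x\|^2/N\ge v/N$. By Lemma 4.1(a), it suffices to prove

$$H(s)\ge c\gamma^r-C\qquad\text{for all } s\ge s_0. \tag{6}$$

**Reduction to the tree.** Let $A'$ be the adjacency operator of the infinite $k$-regular tree. Its spectrum $[-2\sqrt{k-1},2\sqrt{k-1}]$ lies in $J$. Put $\Sigma'=(I+\beta A')^{-1}$.

Take $n=\lfloor\operatorname{girth}(\Gamma)/4\rfloor$ and $2\le r\le\operatorname{girth}(\Gamma)/8$. The ball of radius $r+n$ in $\Gamma$ is a tree. A polynomial of degree $n$ therefore has the same $B\times B$ block when evaluated at $A$ and at $A'$. Approximating $1/(1+\beta x)=1-\phi_1(x)$ as in B.1 gives $\|\Sigma_B-\Sigma'_B\|\le C\rho^n$.

Both blocks are at least $I/(1+\beta k)$. Replacing $\Sigma_B$ by $\Sigma'_B$ thus changes $a_s$ by at most $C|B|^{1/2}\rho^n(1+s)^{-2}$. Since $|B|\le k^{r+1}$, this changes $H$ by $O(1)$ when $r\le c\operatorname{girth}(\Gamma)$ with $c$ small. From now on we work on the tree.

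**The patch precision.** For $z\ge0$, let $\theta(z)$ be the smaller root of

$$\beta(k-1)\theta^2-(1+z)\theta+\beta=0. \tag{7}$$

The roots are positive and distinct, with product $1/(k-1)$. Hence $(k-1)\theta(z)^2<1$, and $\theta(z)$ decreases in $z$.

At $\theta=1/(k-1)$, the left side of (7) equals $(\beta k-1-z)/(k-1)$. This point lies below the geometric mean of the roots. Consequently

$$(k-1)\theta(z)>1\qquad\text{whenever } z<\beta k-1. \tag{8}$$

The complement of $B$ is a union of rooted trees in which every vertex has $k-1$ children. On each one, the square-summable solution of $(I+\beta A')x=e_{\rm root}$ equals $(\theta(0)/\beta)(-\theta(0))^i$ at depth $i$. The Schur complement formula gives

$$\tilde Q:=(\Sigma'_B)^{-1}=I+\beta A'_B-\beta(k-1)\theta(0)\,1_{\partial B},$$

where $\partial B$ is the set of vertices at depth $r$. By (5),

$$H(s)=\int_{1/s}^\infty\Big(\mathbf 1^\top(\tilde Q+z)^{-1}e_o-\frac1{1+z}\Big)dz. \tag{9}$$

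**The radial recursion.** The vector $(\tilde Q+z)^{-1}e_o$ takes a single value $x_i$ at depth $i$. Eliminating from the boundary inward gives $x_i=-\theta_ix_{i-1}$, where

$$\theta_{r+1}=\theta(0),\qquad\theta_i=\frac{\beta}{1+z-\beta(k-1)\theta_{i+1}} .$$

The map $\theta_{i+1}\mapsto\theta_i$ is increasing on $[0,\theta(0)]$. It fixes $\theta(z)$ and sends $\theta(0)$ to at most $\theta(0)$. Therefore

$$\theta(z)\le\theta_1\le\dots\le\theta_r\le\theta(0).$$

We have $\tilde Q_{oo}=1$ and $\tilde Q\succeq(1-2\beta\sqrt{k-1})I$. It follows that $1/(1+z)\le x_0\le C/(1+z)$. The recursion also gives $\theta_1\le C/(1+z)$.

For $1\le i\le r$, let $m_i=k(k-1)^{i-1}|x_i|$ be the absolute mass at depth $i$. The ratios $m_{i+1}/m_i=(k-1)\theta_{i+1}$ are nondecreasing. So the sequence is log-convex, hence convex, and its increments are nondecreasing. For even $r$,

$$\sum_{i=1}^r(-1)^im_i=(m_2-m_1)+(m_4-m_3)+\dots+(m_r-m_{r-1})\ge(m_2-m_1)+\frac{m_r-m_2}2\ge\frac{m_r}2-m_1 .$$

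The integrand in (9) is therefore at least

$$\frac{((k-1)\theta(z))^r}{2(1+z)}-\frac C{(1+z)^2}.$$

Integrate the first term over $[1/s_0,2/s_0]$ only, and the second over $[0,\infty)$. This proves (6) with $\gamma=(k-1)\theta(2/s_0)$, which exceeds one by (8). ∎

## C Detailed Derivations for Divergence on Lattices

It suffices to treat $d=1$. If $f$ depends only on $\omega_1$, the patch covariance is the one-dimensional matrix tensored with the identity, and (4) is unchanged.

Identify a vector $(x_n)_{|n|\le r}$ with the polynomial $\sum_nx_ne^{in\omega}$. Let $P$ be the orthogonal projection onto these polynomials, and define $T(h)u=P(hu)$. The matrix of $T(h)$ is $\hat h(n-n')$, and $T=T(f)$. Write $\Delta_th=h(\cdot+t)-h$.

### C.1 The spectrum

For $j\ge16$, put $w=j^4$, $R=j^5$ and $K=2(j+1)^5$. Define

$$b_j(t)=\tfrac12(1-w|t|)_+\big(\sin(K|t|)+\cos(Rt)\big).$$

This function is even, bounded by one, and $Cj^5$-Lipschitz. Given amplitudes $0<\varepsilon_j\le\varepsilon$, set

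$$f=1-h,\qquad h(\omega)=\sum_{j\ge16}\varepsilon_j\big[b_j(\omega-1/j)+b_j(\omega+1/j)\big].$$

The bump centered at $1/j$ is supported on $E_j=[1/j-j^{-4},\,1/j+j^{-4}]$. This interval is at distance at least $1/(2j^2)$ from all other bumps. In particular $|h|\le\varepsilon$.

From now on, $j$ is determined by $j^5\le r<(j+1)^5$. Since $(j+1)^5-j^5\le6j^4$,

$$0\le r-R\le6w,\qquad 0<K-2r\le12w. \tag{10}$$

Expand $(T+t)^{-1}=((1+t)-T(h))^{-1}$ in a Neumann series. With $u_m=T(h)^m1$,

$$H(s,\omega)=-\sum_{m\ge1}c_m\,u_m(\omega),\qquad c_m=\int_0^s\frac{dt}{(1+t)^{m+1}} . \tag{11}$$

For $s\ge1$, the coefficients decrease in $m$ and satisfy $\frac1{2m}\le c_m\le\frac1m$.

### C.2 The loss

At most one bump is nonzero at $\omega$, and at most one at $\omega+t$. Let $g$ be any sub-sum of the series for $h$. For $|t|\le\pi/r$,

$$\|\Delta_tg\|_2^2\le C\sum_i i^{-4}\min\{1,(i/j)^{10}\}\le Cj^{-3}. \tag{12}$$

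For $|n|>r$, the average of $|e^{int}-1|^2$ over $t\in[0,\pi/r]$ exceeds one. Parseval's identity then gives, for every $\varphi\in L^2$,

$$\|(I-P)\varphi\|_2\le\sup_{|t|\le\pi/r}\|\Delta_t\varphi\|_2. \tag{13}$$

The mean square score error at noise $s$ is $\int(f+s)|a_s-(f+s)^{-1}|^2$, and $a_s$ minimizes it among filters of radius $r$. Compare with the filter $P(f+s)^{-1}$. By (12) and (13), the error is at most $C(1+s)^{-3}j^{-3}$. Hence $\mathcal E_r=O(r^{-3/5})$.

### C.3 One bump

**Lemma C.1 (Growth).** *Let $\delta=\varepsilon_j$ and $y_m=T(\delta b_j)^m1$. For $s\ge1$,*

$$-\sum_{m\ge1}c_m\,y_m(\pi/r)\ \ge\ \frac{j^{\delta/76}}{16\log j}-1 .$$

*Proof.* The Fourier coefficients of the bump are

$$\hat b_j(n)=\frac1{4\pi}\big[\psi(K-n)+\psi(K+n)+\chi(R-n)+\chi(R+n)\big],$$

where

$$\psi(x)=\int_0^{1/w}(1-wt)\sin(xt)\,dt=\frac1x\Big(1-\frac{\sin(x/w)}{x/w}\Big),$$

$$\chi(x)=\int_0^{1/w}(1-wt)\cos(xt)\,dt=\frac{w(1-\cos(x/w))}{x^2}.$$

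For $x>0$ we have $0\le\psi(x)\le2/x$, and for $x\ge2w$ we have $\psi(x)\ge1/(2x)$. Also $\chi\ge0$, and $\chi(x)\ge1/(4w)$ for $|x|\le w$.

Since $K>2r$, the matrix $T(\delta b_j)$ has nonnegative entries. Let $\mu_m$ be the sum of the coefficients of $y_m$, so that $\mu_0=1$. It is the total weight of all paths of $m$ steps that start at $0$ and stay in $[-r,r]$.

*Total mass.* We count only the paths that visit $n_i=(-1)^{i-1}(r-d_i)$ for $i=1,\dots,m$, where

$$R-w<n_1\le R,\qquad 12w\le d_2\le\dots\le d_m\le r .$$

The $w$ choices of first step have total weight at least $\delta/(16\pi)$. By (10), $d_1\le7w$. Using (10) again,

$$K-|n_{i+1}-n_i|=(K-2r)+d_i+d_{i+1}\in[d_{i+1},\,3d_{i+1}].$$

So the step to $n_{i+1}$ has weight at least $\delta/(24\pi d_{i+1})$.

Put $L=\log(j/12)\le\sum_{d=12w}^r1/d$ and $\alpha=\delta L/(24\pi)$. Summing over nondecreasing sequences gives

$$\mu_m\ge\frac{\delta}{16\pi}\,\frac{\alpha^{m-1}}{(m-1)!}.$$

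Since $e^\alpha\ge\frac12j^{\delta/76}$,

$$Z:=\sum_{m\ge1}c_m\mu_m\ge\frac{3(e^\alpha-1)}{4L}\ge\frac{j^{\delta/76}}{4\log j}-1 .$$

*Location of the mass.* For $|n|<2r/3$ and $|n'|\le r$, we have $K-|n-n'|\ge r/3$. The two $\psi$ terms in $\hat b_j(n-n')$ then contribute at most $7/(4\pi r)$, and there are at most $2r$ such $n$. The $\chi$ terms contribute $1/2$ when summed over all integers, since this is the value at zero of the cosine part of $b_j$.

Each column of $T(\delta b_j)$ therefore has sum at most $2\delta$ over the rows $|n|<2r/3$. So $y_m$ has mass at most $2\delta\mu_{m-1}$ on these rows. On the remaining rows, $\cos(\pi n/r)\le-1/2$. Thus

$$y_m(\pi/r)\le-\tfrac12\mu_m+3\delta\mu_{m-1}.$$

Because $c_m$ decreases and $\delta\le1/12$,

$$\sum_mc_my_m(\pi/r)\le-\tfrac12Z+3\delta(1+Z)\le-\tfrac14Z+\tfrac14 .$$

The lower bound on $Z$ finishes the proof. ∎

### C.4 The other bumps

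**Lemma C.2 (Localization).** *For $\omega\in E_j$ and $m\ge1$,*

$$|u_m(\omega)-y_m(\omega-1/j)|\le Cm^3\varepsilon^{m-1},$$

*where $C$ is an absolute constant.*

*Proof.* Write $h=h_j+g$, where $h_j$ is the bump on $E_j$. We first show that

$$\sup_{E_j}|P(g\,u_{m-1})|\le Cm^2\varepsilon^{m-1}j^{-1/2}. \tag{14}$$

The supports are disjoint, so $gu_{m-1}=g^m+g(u_{m-1}-h^{m-1})$.

The operator $P$ is convolution with $\sin(\lambda t)/\sin(t/2)$, where $\lambda=r+\frac12$. When it is applied to a function that vanishes wherever $g$ does, and evaluated on $E_j$, only $t\in[1/(2j^2),\,2\pi-1/(2j^2)]$ contributes. On the slightly larger interval $[1/(4j^2),\,2\pi-1/(4j^2)]$, the function $1/\sin(t/2)$ has $L^2$ norm at most $Cj$ and total variation at most $Cj^2$.

*The second term.* We have

$$u_m-h^m=P\big(h(u_{m-1}-h^{m-1})\big)-(I-P)h^m .$$

By (12) and (13), $\|(I-P)h^m\|_2\le Cm\varepsilon^{m-1}j^{-3/2}$. Induction gives $\|u_m-h^m\|_2\le Cm^2\varepsilon^{m-1}j^{-3/2}$. By Cauchy–Schwarz, the second term contributes at most $Cm^2\varepsilon^{m-1}j^{-1/2}$ to (14).

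*The first term.* Fix $\omega\in E_j$. Let $G(t)=g^m(\omega-t)/\sin(t/2)$ on $(0,2\pi)$, extended by zero. Put $\tau=\pi/\lambda\le1/(4j^2)$. Shifting by $\tau$ reverses the sign of $\sin(\lambda t)$. Using (12),

$$\Big|\int G(t)\sin(\lambda t)\,dt\Big|\le\tfrac12\int|\Delta_\tau G|\le Cj\cdot m\varepsilon^{m-1}j^{-3/2}+C\varepsilon^m\tau j^2 .$$

This proves (14).

*Comparison with one bump.* The operator $P$ commutes with translation, so $y_m(\cdot-1/j)=T(h_j)^m1$. The difference $e_m=u_m-T(h_j)^m1$ satisfies $e_0=0$ and

$$e_m=P(h_je_{m-1})+P(gu_{m-1}).$$

The interval $E_j$ has length $2j^{-4}$. Hence (14) and induction give

$$\|e_m\|_{L^2(E_j)}\le Cm^3\varepsilon^{m-1}j^{-5/2}.$$

Finally, $\|P\varphi\|_\infty\le\sqrt{2r+1}\,\|\varphi\|_2\le Cj^{5/2}\|\varphi\|_2$. Apply this to $\varphi=h_je_{m-1}$, and add (14). ∎

### C.5 Proof of Theorem 6.1

The point $\omega_*=1/j+\pi/r$ lies in $E_j$. By (11) and Lemmas C.1 and C.2,

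$$H(s,\omega_*)\ge\frac{j^{\varepsilon_j/76}}{16\log j}-C\qquad\text{for all } s\ge1 .$$

The function $H(s,\cdot)$ is a trigonometric polynomial of degree at most $r$, with $L^2$ norm at most $\sum_{m\ge1}\varepsilon^m\le1$. Its derivative is therefore at most $r\sqrt{2r+1}\le r^2$ in absolute value. The same lower bound, reduced by one, holds whenever $|\omega-\omega_*|\le r^{-2}$.

Apply Lemma 4.1(a) with $s_0=1$ and integrate over this interval. We obtain

$$\log V_r\ge\frac{j^{\varepsilon_j/76}}{16\log j}-C_\zeta\log j .$$

For $f_1$, take $\varepsilon_j=\varepsilon$. Since $j>r^{1/5}-1$, the right side exceeds $r^{\varepsilon/400}$ for large $r$.

For $f_2$, take $\varepsilon_j=\min\{\varepsilon,\,228\log\log j/\log j\}$. For large $j$ we have $j^{\varepsilon_j/76}=\log^3j$, so $\log V_r\ge c\log^2r$. Also

$$\|\Delta_th\|_\infty\le2\sup_i\varepsilon_i\min\{2,Ci^5|t|\}.$$

Splitting the supremum at $i=|t|^{-1/10}$ gives the stated modulus of continuity. ∎

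## D Detailed Derivations for Consistency on Lattices

### D.1 Proof of Theorem 6.2

We use four classical facts [15,23], with absolute constants.

- **Jackson.** There is a nonnegative trigonometric polynomial $J_r$, of degree at most $r$ and mean one, with $\|J_r*\varphi-\varphi\|_\infty\le C\operatorname{osc}_\varphi(1/r)$.
- **Fejér–Riesz.** A strictly positive trigonometric polynomial of degree at most $r$ equals $|q(e^{i\omega})|^2$ for a polynomial $q$ of degree at most $r$ with no zeros in the closed unit disc.
- **M. Riesz.** For $2\le p<\infty$, projection onto a half-line of frequencies has $L^p$ norm at most $Cp$.
- **Nikolskii.** A trigonometric polynomial $u$ of degree at most $r$ satisfies $\|u\|_\infty\le Cr^{1/p}\|u\|_p$ for $p\ge1$.

Fix $\delta>0$ with $\delta\ge\operatorname{osc}_f(1/r)$. Put $F=f+s$ and $G=J_r*(1/F)=|q|^2$. Then $1/(f_++s)\le G\le1/(f_-+s)$, and

$$\|G-1/F\|_\infty+\|1/G-F\|_\infty\le C\delta,$$

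with $C$ depending only on $f_\pm$.

**An explicit inverse.** Subscripts on $P$ indicate the frequencies retained. Define

$$\Pi\varphi=q\,P_{\ge-r}(\bar q\varphi)-\bar q\,P_{>r}(q\varphi)=\bar q\,P_{\le r}(q\varphi)-q\,P_{<-r}(\bar q\varphi).$$

This is a form of the Gohberg–Semencul formula, and we verify the property we need. The first expression has no frequency below $-r$, and the second has none above $r$. Moreover,

$$\Pi\varphi/G-\varphi=-\bar q^{\,-1}P_{<-r}(\bar q\varphi)-q^{-1}P_{>r}(q\varphi).$$

The right side has no frequency in $[-r,r]$, because $1/q$ is analytic in the disc. Thus $\Pi\varphi=T(1/G)^{-1}P\varphi$. In particular $\Pi1=G$. By M. Riesz's theorem, $\|\Pi\|_{p\to p}\le Cp/f_-$.

**Moment bounds.** The polynomial $a_s$ solves $P(Fa_s)=1$. Therefore

$$a_s=G+\Pi\big((1/G-F)a_s\big),\qquad\|a_s-G\|_p\le C_1p\delta\|a_s\|_p ,$$

where $C_1$ depends only on $f_\pm$. Let $p_0=1/(2C_1\delta)$. For $2\le p\le p_0$, it follows that

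$$\|a_s\|_p\le2/f_-,\qquad\|a_s-1/F\|_p\le Cp\delta .$$

If $p_0\ge2$, Nikolskii's inequality gives $\|a_s\|_\infty\le Cr^{1/p_0}$. If $p_0<2$, the same bound follows from $\|a_s\|_2\le1/f_-$.

Put $U(\omega)=\int_0^S|a_s(\omega)-1/(f(\omega)+s)|\,ds$. We have shown

$$\|U\|_\infty\le Cr^{2C_1\delta},\qquad\|U\|_p\le Cp\delta\quad(2\le p\le p_0). \tag{15}$$

Lemma 4.1(b) gives $|\log(v_r/v_\infty)|\le(1+\zeta)U$, and $v_\infty\le f_+$. Letting $\delta$ decrease to $\operatorname{osc}_f(1/r)$ proves (i).

**Convergence.** For (ii), take

$$\delta=\max\{\operatorname{osc}_f(1/r),\,1/\log r\}=o(\log\log r/\log r).$$

Then $\|U\|_\infty\le C(\log r)^{o(1)}$. Apply (15) with $p=c/\delta$, where $c$ is small enough that $p\le p_0$ and $\|U\|_p\le1/e$. By Markov's inequality, the set $\{U>1\}$ has measure at most $e^{-c/\delta}$. On its complement, $|v_r-v_\infty|\le CU$. Hence

$$\|v_r-v_\infty\|_1\le C\|U\|_2+2f_+\exp\big(C(\log r)^{o(1)}-c/\delta\big)\longrightarrow0 .$$

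All covariances converge, and therefore so do the Gaussian marginals. ∎

### D.2 Proof of Theorem 6.3

Let $\Lambda=\{0,\dots,r\}^d$, with covariance $T_\Lambda$, and let $e_\omega=|\Lambda|^{-1/2}(e^{in\cdot\omega})_{n\in\Lambda}$. The averaged score is a convolution with Fourier multiplier $-\bar a_s$, where

$$\bar a_s(\omega)=\frac1{|\Lambda|}\sum_{n,n'\in\Lambda}\big[(T_\Lambda+s)^{-1}\big]_{nn'}e^{i(n'-n)\cdot\omega}=e_\omega^*(T_\Lambda+s)^{-1}e_\omega .$$

The spectrum of $T_\Lambda$ lies in $[f_-,f_+]$. The resolvent identity gives

$$U(\omega):=\int_0^S\Big|\bar a_s(\omega)-\frac1{f(\omega)+s}\Big|\,ds\le\frac S{f_-^2}\,\|(T_\Lambda-f(\omega))e_\omega\| .$$

In particular, $U$ is bounded uniformly in $r$.

The matrix $T_\Lambda-f(\omega)$ is a compression of multiplication by $f-f(\omega)$. Let $\mathcal F_r$ be the Fejér kernel of the cube. Then

$$\int\|(T_\Lambda-f(\omega))e_\omega\|^2\,d\omega\le\int\|\Delta_tf\|_2^2\,\mathcal F_r(t)\,dt\longrightarrow0,$$

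because translation is continuous in $L^2$ and $\mathcal F_r$ is an approximate identity. By Lemma 4.1(b), the generated spectrum differs from $v_\infty$ by at most $CU$ pointwise. It therefore converges in $L^2$. ∎
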